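# Which Sampler Belongs in the Bins? Optimal Bias for Bin-wise Consistent Weighted Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bin-wise consistent weighted sampling (BCWS) estimates weighted Jaccard similarity by splitting the coordinates into $K$ random bins and running an exact sampler in each. The resulting estimate is biased. We ask which sampler minimizes this bias, and find that it is not an exact one. Let $n$ be the ratio of the total weight to the largest weight. Every exact sampler has worst-case bias of order $K/(n+K)$. Changing the distribution of one random variable in Ioffe's algorithm reduces the bias to at most $(1-1/K)^n$, at the same cost and with no knowledge of the data. This value is exactly minimax over all bin-wise schemes. The solution is also unique: every symmetric sampler with bias $o(n(1-1/K)^n)$ has the same collision probabilities as ours. Consequently, even the leading constant cannot be improved on data with entries in $\{0,1,2\}$.

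## 1 Introduction

Many methods for search and kernel learning compare nonnegative vectors $S,T\in\mathbb R^D$ through their weighted Jaccard similarity

$$J(S,T)=\frac{\sum_i\min(S_i,T_i)}{\sum_i\max(S_i,T_i)}.$$

At large scale, each vector is replaced by a list of hash values, and $J$ is estimated by the fraction of positions at which two lists agree. For nonzero $S$ and $T$ we write

$$U=S\vee T,\qquad W=\sum_iU_i,\qquad \pi_i=\frac{U_i}{W},\qquad n=n(S,T)=\frac{W}{\max_iU_i},$$

and let $f\ge n$ be the number of nonzero entries of $U$. We call $n$ the *effective size* of the pair. For binary data, $n=f$.

### 1.1 Consistent Weighted Sampling (CWS)

CWS [12, 7] produces a hash whose collision probability is exactly $J$. Algorithm 1 is Ioffe's version [7]. Its random numbers are shared by all data vectors.

---
**Algorithm 1:** CWS of a vector $S$.

1. For each $i$ with $S_i>0$, draw $r_i\sim Gamma(2,1)$ and $\beta_i\sim Uniform(0,1)$.
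2. Draw $c_i\sim Gamma(2,1)$.
3. Set $t_i=\lfloor (\log S_i)/r_i+\beta_i\rfloor$ and $a_i=\log c_i-r_i(t_i+1-\beta_i)$.
4. Return $(i^*,t_{i^*})$, where $i^*$ minimizes $a_i$.

---

### 1.2 The Bias of Bin-wise CWS

To obtain $K$ hashes from Algorithm 1, one must process each nonzero entry $K$ times. Li, Li and Zhang [8] avoid this by assigning the coordinates to $K$ random bins and running CWS inside each bin. Their method, BCWS, is local. Each entry is processed once, bins do not communicate, and changing one entry affects only one hash before the empty bins are filled. This kind of locality also underlies the pure differential privacy guarantee for binned hashing in [11].

The price is bias, since the average of the bins' similarities differs from $J$. The authors of [8] bound this error for data with evenly spread weights. They also report that choosing bins according to their total weights was unsuccessful, and note that another method can replace CWS inside the bins. The replacement considered in [8, 10] is rejection sampling. It is also exact, and therefore has the same bias.

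### 1.3 Truncated CWS (TCWS)

Only the collision probability *after binning* matters, so the sampler inside a bin need not be exact. **Which sampler should we put in the bins?**

Fix $K\ge2$, and set $p=1/K$, $q=1-p$ and $L=-\log q$. Our answer is Algorithm 1 with one line changed.

---
**Algorithm 2:** Truncated CWS for $K$ bins.

Run Algorithm 1, but in line 2 draw independent $\xi_i,\xi_i'\sim Uniform(0,1)$ and set

$$c_i=\min\big\{L,\ -\log(1-\xi_i/K)-\log\xi_i'\big\}.$$

---

Formally setting $K=1$ recovers Algorithm 1. For $K\ge 2$, TCWS is biased on its own, and its bias almost exactly cancels that of binning. We prove three main facts.

1. ***The bias becomes exponentially small.*** It drops from order $K/(n+K)$ to at most $q^n\le e^{-n/K}$, and the variance remains essentially that of independent CWS (Section 3).
2. ***No bin-wise scheme does better.*** The minimax bias is exactly $q^n$ (Section 4.1).
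3. ***No other symmetric sampler comes close.*** Bias $o(nq^n)$ determines every collision probability of the sampler (Section 4.2).

All proofs are in the appendix.

## 2 One Permutation Hashing, Weighted Sampling, and Bin-wise Schemes

For binary data, one permutation hashing [9] applies minwise hashing [1] within bins, and densification [17, 8] fills the empty bins. No bias arises in that setting.

For weighted data there are several fast alternatives to BCWS. BagMinHash [5] and DartMinHash [3] are exactly unbiased, but allow any coordinate to determine any of the hashes. The rounding method of [6] chooses its scales from the norm of the whole vector. Rejection sampling [16] needs upper bounds on the weights in advance. We retain the locality of BCWS and assume nothing about scale. Our lower bounds concern this class of schemes.

Selecting the largest ratio of a weight to a uniform variable is the idea of sequential Poisson sampling [13] and priority sampling [4]. The closest recent work is the uniform race of Shin, Pang and Jun [15]. They show that this rule matches the error guarantee of optimally tuned rejection sampling, and can be exponentially more accurate than importance resampling. Our upper bounds rest on the same phenomenon. Their problem is to approximate one target distribution, whereas a hash must also couple the samples of different vectors so that they collide with probability $J$. An earlier modification of Algorithm 1 [14] aims to reduce its arithmetic cost.

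**The model.** Each coordinate is assigned independently to a uniformly random bin. (The equal-sized bins of [8] are treated in Theorem 4.) A *sampler* is any random function $h$ on nonzero vectors, with randomness shared by all inputs. It may depend on $K$, $D$ and the index set $B$ of the bin. It is *exact* if, given $B$, its collision probability is $J$ for all nonzero pairs supported on $B$.

In a *bin-wise scheme*, each hash first examines one bin $B$, chosen independently of the assignment and the data. If the restriction $S_B$ is nonzero, the output is $h(S_B)$, tagged with the bin number. Otherwise the output carries the tag of another bin and may be obtained by any densification rule. The variants **Rs**, **RsRe**, **Den** and **DenRe** of [8] all have this form.

Let $P=P(S,T)$ be the collision probability of one hash, so that $P-J$ is the bias. Also let

$$P_0(S,T)=\Pr\big(S_B\ne0,\ T_B\neq0,\ h(S_B)=h(T_B)\big).$$

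Densification can produce a collision only when $U_B=0$. Hence

$$P_0\le P\le P_0+q^f\le P_0+q^n. \tag{1}$$

One family of examples will recur. The *two-level pair* $(m,y,z)$, with $0<y\le z$, has $S$ equal to $m$ ones, and $T$ equal to $S$ together with $z$ further entries of size $y/z$. It has $n=m+y$, $f=m+z$ and $J=m/(m+y)$.

## 3 Bin-wise Sampling with TCWS

### 3.1 Theoretical Results

We first determine the bias of the existing approach.

**Theorem 1.** *With any exact sampler, $|P-J|\le\frac{K-1}{n+K-1}$ for all pairs. For the two-level pair $(m,m,z)$, which has $n=2m$,*

$$\lim_{z\to\infty}(J-P)\ge\frac{K-1}{4(n+K-2)}.$$

The analysis of TCWS begins with a property of Algorithm 1 that holds for any law of $c_i$. It is implicit in [7]. For $i$ in the support of $U$, let $\tau_i=e^{a_i}$ be computed from the weight $U_i$, and put $\rho_i=\min(S_i,T_i)/U_i$. Let $G_i$ be the event that $S_i$ and $T_i$ are both positive and give the same $t_i$.

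**Lemma 1.** *Let the $c_i$ be i.i.d. with any law on $(0,\infty)$. Then $\tau_i=c_iV_i/U_i$ with $V_i\sim Uniform(0,1)$, and $\Pr(G_i)=\rho_i$. All the $c_i$, $V_i$ and $G_i$ are independent. In a bin with $U_B\ne0$, the hashes of $S$ and $T$ collide if and only if $G_i$ holds for the $i\in B$ with the smallest $\tau_i$.*

The next lemma explains our choice of $c_i$.

**Lemma 2.** *Under TCWS, $c_iV_i$ has distribution function $H(x)=(1-e^{-\min(x,L)})/p$. Therefore*

$$\Pr(i\notin B\ \text{ or }\ \tau_i>t)=e^{-\min(tU_i,\,L)}.$$

Think of $\tau_i$ as an arrival time, with coordinates outside $B$ never arriving. Until time $L/\max_iU_i$, the bin sees independent exponential arrivals with rates $U_i$, exactly as CWS on the *whole* vector would. The random bin assignment supplies part of the randomness of the exponential clock, and TCWS supplies the rest.

**Theorem 2.** *With TCWS and any densification rule, every pair satisfies*

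$$-Jq^n\le P-J\le(1-J)q^n,\qquad\qquad |P-J|\le\sum_{i:\,U_i>0}\pi_i\,q^{1/\pi_i}\le q^n.$$

*For every two-level pair, $P_0=J(1-q^n)$.*

The bound involving $\pi_i$ remains useful when outliers make $n$ small. Each coordinate contributes at most its share $\pi_i$, and exponentially less when $\pi_i\ll1/K$.

**Theorem 3.** *Let $\hat J$ be the fraction of collisions among $M\le K$ hashes that start from distinct bins, as in **Den** and **DenRe**. With TCWS,*

$$\sqrt{\mathbb E(\hat J-J)^2}\le\sqrt{\frac{K}{K-1}\cdot\frac{J(1-J)}{M}}+\sqrt{q^{2n}+\frac{q^n}{M}}.$$

For $M=K$, the last term is at most $\sqrt2/K$ once $n\ge K\log K$. By Theorem 1, an exact sampler needs $n\gg K^{3/2}$ before its worst-case bias is negligible compared with the standard error.

Under TCWS, $c_i=L$ with probability $1-O(1/K)$. This suggests deleting line 2 altogether, which also works for equal-sized bins.

**Theorem 4.** *Run Algorithm 1 with $c_i=1$. Let the bins come either from independent assignment or from a uniformly random partition into $K$ sets of size $D/K$. Then*

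$$|P-J|\le e^{-n/K}+\frac1{2n}.$$

### 3.2 Sanity Check: A Worked Example

Table 1 evaluates the formulas of Theorems 1 and 2 on the same inputs.

Table 1: Absolute bias for $K=100$ and the two-level pair $(n/2,n/2,z)$ as $z\to\infty$. Here $J=1/2$.

| $n$ | 200 | 500 | 1000 | 2000 |
|---|---|---|---|---|
| Any exact sampler (lower bound) | 0.083 | 0.041 | 0.022 | 0.011 |
| TCWS | 0.067 | 0.0033 | $2.2\times10^{-5}$ | $9.3\times10^{-10}$ |

**Running time.** TCWS uses two uniform variables to generate $c_i$, as does the usual implementation of Algorithm 1. The time and storage costs of BCWS are unchanged. On binary data the $a_i$ are i.i.d. and continuous, so we recover minwise hashing within bins.

## 4 Optimality and Uniqueness

### 4.1 The Minimax Bias

**Theorem 5.** *For all integers $K\ge2$ and $m\ge1$,*

$$\min_{\text{bin-wise schemes}}\ \ \sup_{n(S,T)\ge m}|P-J|=\Big(1-\frac1K\Big)^m,$$

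*where the supremum ranges over all dimensions. TCWS attains the minimum for every $m$ simultaneously.*

The lower bound is elementary: a bin misses $m$ dominant coordinates with probability $q^m$. Theorem 2 shows that this accounts for the entire worst-case cost of binning.

The example behind this lower bound uses extremely small entries. One might therefore hope to do better on moderate weights, or to find many other samplers with the same guarantee. We now rule out both possibilities.

### 4.2 Uniqueness of the Sampler

Let $\mathcal W$ be any finite or countable set of positive weights. Consider finitely supported vectors indexed by $\mathbb N$, with entries in $\mathcal W\cup\{0\}$. A sampler on these vectors is *symmetric* if it is independent of $B$ and the joint law of its collision indicators is invariant under finite permutations of the coordinates. CWS and TCWS are symmetric. We do not assume that the sampler selects a coordinate, computes a minimum, or is scale invariant.

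**Theorem 6.** *Fix $K\ge2$. Suppose that a symmetric sampler $h$ satisfies $|P_0-J|=o(nq^n)$ as $n\to\infty$, uniformly over pairs. Then, for all nonzero $S$ and $T$,*

$$\Pr\big(h(S)=h(T)\big)=\sum_{i:\,U_i>0}\min(S_i,T_i)\,I_i,\qquad I_i=\frac1p\int_0^{L/U_i}e^{-tU_i}\prod_{j\ne i}\big(1-H(tU_j)\big)\,dt. \tag{2}$$

*These are exactly the collision probabilities of TCWS.*

By (1), the hypothesis is unchanged if $P_0$ is replaced by $P$. It concerns only large inputs, yet it determines the collision probability of every pair. A symmetric sampler that differs from TCWS on a single pair must exceed the bound $q^n$ by a factor of order at least $n$ on an infinite sequence of pairs.

The following consequence requires no symmetry, and allows the scheme to know the possible weights.

**Corollary 1.** *Fix $K\ge2$, $0<\gamma<1$ and $n_0$. For all sufficiently large $D$, every bin-wise scheme has a pair $S,T\in\{0,1,2\}^D$ with $n\ge n_0$ and $|P-J|>\gamma q^n$.*

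Thus binning is unbiased for entries in $\{0,1\}$, while one additional value already forces the bound of Theorem 2, including its constant.

## 5 Conclusion

An exact sampler is the wrong choice inside a random bin. Changing one line of CWS makes the bias of BCWS exponentially small while preserving its speed and locality. The resulting bias is minimax, and it characterizes the collision probabilities of TCWS among symmetric samplers. These results assume fully random hashing. We have not measured their effect on classification or search with real data.

## References

[1] A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[2] A. Z. Broder and M. Mitzenmacher. Completeness and robustness properties of min-wise independent permutations. *Random Structures & Algorithms*, 2001.

[3] T. Christiani. DartMinHash: Fast sketching for weighted sets. arXiv:2005.11547, 2020.

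[4] N. Duffield, C. Lund and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 2007.

[5] O. Ertl. BagMinHash: Minwise hashing algorithm for weighted sets. *KDD*, 2018.

[6] B. Haeupler, M. Manasse and K. Talwar. Consistent weighted sampling made fast, small, and easy. arXiv:1410.4266, 2014.

[7] S. Ioffe. Improved consistent sampling, weighted minhash and L1 sketching. *ICDM*, 2010.

[8] P. Li, X. Li and C.-H. Zhang. Re-randomized densification for one permutation hashing and bin-wise consistent weighted sampling. *NeurIPS*, 2019.

[9] P. Li, A. Owen and C.-H. Zhang. One permutation hashing. *NIPS*, 2012.

[10] P. Li and W. Zhao. GCWSNet: Generalized consistent weighted sampling for scalable and accurate training of neural networks. arXiv:2201.02283, 2022.

[11] X. Li and P. Li. Differentially private one permutation hashing and bin-wise consistent weighted sampling. arXiv:2306.07674, 2023.

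[12] M. Manasse, F. McSherry and K. Talwar. Consistent weighted sampling. Technical report, Microsoft Research, 2010.

[13] E. Ohlsson. Sequential Poisson sampling. *Journal of Official Statistics*, 1998.

[14] E. Raff, J. Sylvester and C. Nicholas. Engineering a simplified 0-bit consistent weighted sampling. arXiv:1804.00069, 2018.

[15] S. Shin, J. Pang and K.-S. Jun. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.

[16] A. Shrivastava. Simple and efficient weighted minwise hashing. *NIPS*, 2016.

[17] A. Shrivastava. Optimal densification for fast and accurate minwise hashing. *ICML*, 2017.

## A Proofs of Theorems

Sums over coordinates run over the support of $U$ unless stated otherwise.

### A.1 Proof of Theorem 1

Exactness and Jensen's inequality give

$$P\ge P_0=\sum_i\mathbb E\,\frac{p\min(S_i,T_i)}{U_i+\sum_{j\in B\setminus\{i\}}U_j}\ge\sum_i\frac{\min(S_i,T_i)}{W+(K-1)U_i}\ge\frac{nJ}{n+K-1}.$$

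The same calculation with $U_i-\min(S_i,T_i)$ in the numerator gives $1-P\ge n(1-J)/(n+K-1)$. Together these prove the upper bound.

For the two-level pair, put $x=mp$ and let $N\sim Binomial(m,p)$ count the coordinates of $S$ in the bin. As $z\to\infty$, the remaining weight of $T$ in the bin tends to $x$ in probability. By (1), $P\to\mathbb E[N/(N+x)]$. Now

$$\frac N{N+x}=\frac12+\frac{N-x}{4x}-\frac{(N-x)^2}{4x(N+x)}.$$

The second and third central moments of $N$ are $xq$ and $xq(q-p)$. By Cauchy–Schwarz,

$$\mathbb E\frac{(N-x)^2}{N+x}\ge\frac{(xq)^2}{\mathbb E[(N-x)^2(N+x)]}=\frac{xq}{2x+q-p}.$$

Hence $\lim(J-P)\ge\frac{q}{4(2x+q-p)}=\frac{K-1}{4(n+K-2)}$. $\square$

### A.2 Proofs of Lemmas 1 and 2

**Lemma 1.** Let $\phi_i$ be the fractional part of $(\log U_i)/r_i+\beta_i$. It is uniform and independent of $r_i$. Since $r_i\sim Gamma(2,1)$, the variables $r_i\phi_i$ and $r_i(1-\phi_i)$ are independent standard exponentials. Line 3 of Algorithm 1 gives

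$$\tau_i=c_i\,e^{-r_i(1-\phi_i)}/U_i,\qquad G_i=\{r_i\phi_i\ge\log(1/\rho_i)\}.$$

This proves the distributional claims. Ties among the $\tau_i$ have probability zero.

Each $a_j$ is nonincreasing in the weight, so $a_j(U)=\min\{a_j(S),a_j(T)\}$, with $a_j=\infty$ at weight zero. Suppose $i$ minimizes $a_j(U)$ over $B$ and $G_i$ holds. Then $a_i(S)=a_i(T)=a_i(U)$, so both vectors return $(i,t_i)$. Conversely, if both return $(i,t_i)$, then $G_i$ holds and $i$ also minimizes $a_j(U)$. $\square$

**Lemma 2.** The variable $-\log(1-p\xi_i)$ has density $e^{-x}/p$ on $(0,L)$. Adding a standard exponential and truncating shows that $c_i$ has density $xe^{-x}/p$ on $(0,L)$ and an atom of mass $Lq/p$ at $L$. Thus the density of $c_iV_i$ at $x\in(0,L)$ is

$$\int_x^L\frac1c\cdot\frac{ce^{-c}}p\,dc+\frac1L\cdot\frac{Lq}p=\frac{e^{-x}}p.$$

Its distribution function is $H$, and the probability in the lemma is $1-pH(tU_i)$. $\square$

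### A.3 Proof of Theorem 2

Let $Q_i$ be the probability that $i$ belongs to $B$ and is its first arrival. By Lemma 2 and independence across coordinates,

$$Q_i=\int_0^{L/U_i}U_i\exp\Big(-\sum_j\min(tU_j,L)\Big)dt\ \ge\int_0^{L/U_i}U_ie^{-tW}dt=\pi_i\big(1-q^{1/\pi_i}\big). \tag{3}$$

By Lemma 1,

$$P\ge P_0=\sum_i\rho_iQ_i,\qquad 1-P\ge\sum_i(1-\rho_i)Q_i. \tag{4}$$

Since $J=\sum_i\rho_i\pi_i$, we obtain

$$-\sum_i\rho_i\pi_iq^{1/\pi_i}\le P-J\le\sum_i(1-\rho_i)\pi_iq^{1/\pi_i}.$$

The stated bounds follow because $1/\pi_i\ge n$. Equality holds in (3) when $U_i$ is maximal. In a two-level pair only such coordinates have $\rho_i>0$, so $P_0=J(1-q^n)$. $\square$

### A.4 Proof of Theorem 3

Write $\delta=q^n$. Let $C_k$ be the collision indicator of the hash starting from bin $B_k$. Let $\Gamma_k$ be the event that this bin has an arrival by time $L/\max_iU_i$.

Integrating (3) only up to that time shows that $\Pr(\Gamma_k)=1-\delta$, and that given $\Gamma_k$ the first arrival has law $\pi$. Hence $Z_k=(C_k-J)1_{\Gamma_k}$ has mean zero and variance at most $\sigma^2=J(1-J)$.

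Given the assignment, the $Z_k$ are independent, with conditional means $\varphi(B_k)$ for a common function $\varphi$. Put $\chi_i(B)=(1\{i\in B\}-p)/\sqrt{pq}$ and expand

$$\varphi=\sum_A\hat\varphi(A)\prod_{i\in A}\chi_i$$

in this orthonormal product basis. Then $\hat\varphi(\emptyset)=0$ and $\sum_A\hat\varphi(A)^2\le\sigma^2$. A coordinate cannot lie in two bins, so $\mathbb E[\chi_i(B_k)\chi_i(B_l)]=-1/(K-1)$ for $k\ne l$. Therefore

$$\mathbb E[Z_kZ_l]=\sum_{A\neq\emptyset}\hat\varphi(A)^2\Big(\frac{-1}{K-1}\Big)^{|A|}\le\frac{\sigma^2}{(K-1)^2}.$$

The average $\bar Z$ of the $Z_k$ thus satisfies

$$\mathbb E\bar Z^2\le\frac{\sigma^2}M\Big(1+\frac{M-1}{(K-1)^2}\Big)\le\frac{K}{K-1}\cdot\frac{\sigma^2}{M}.$$

Next, $|\hat J-J-\bar Z|\le M^{-1}\sum_k1_{\Gamma_k^c}$. Let $\theta_i$ be the probability that $i$ arrives in a specified bin by the cutoff time. For $k\neq l$,

$$\Pr(\Gamma_k^c\cap\Gamma_l^c)=\prod_i(1-2\theta_i)\le\prod_i(1-\theta_i)^2=\delta^2.$$

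So $\mathbb E(\hat J-J-\bar Z)^2\le\delta^2+\delta/M$. The triangle inequality in $L^2$ finishes the proof. $\square$

### A.5 Proof of Theorem 4

Rescale time so that $\tau_i=V_i/\pi_i$. For $0\le t\le n$, all the numbers $1-t\pi_j$ lie in $[0,1]$. Define

$$\tilde Q_i=\pi_i\int_0^n\mathbb E\Big[1\{i\in B\}\prod_{j\in B\setminus\{i\}}(1-t\pi_j)\Big]dt,$$

$$R_{il}=\pi_i\pi_l\int_0^nt\,\mathbb E\Big[1\{i,l\in B\}\prod_{j\in B\setminus\{i,l\}}(1-t\pi_j)\Big]dt\qquad(i\ne l).$$

Here $\tilde Q_i$ is the probability that $i$ arrives first, and does so by time $n$. Likewise, $R_{il}$ is the probability that $i$ arrives first and $l$ second, both by time $n$. Since $R_{il}=R_{li}$, the sum of $R_{il}$ over unordered pairs is at most $1/2$.

In both models, the law of $B$ is invariant under exchanging $i$ and $l$. So in $\pi_i\tilde Q_l-\pi_l\tilde Q_i$, the terms in which $B$ contains just one of $i,l$ cancel. The remaining terms give

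$$\pi_i\tilde Q_l-\pi_l\tilde Q_i=(\pi_l-\pi_i)R_{il}.$$

Put $\tilde Q=\sum_l\tilde Q_l$. Summing over $l$ and using $\pi_l\le1/n$ yields

$$\sum_i(\pi_i\tilde Q-\tilde Q_i)_+\le\sum_{i\ne l}(\pi_l-\pi_i)_+R_{il}\le\frac1{2n}.$$

The lower bounds on $P$ and $1-P$ in (4) hold with $\tilde Q_i$ in place of $Q_i$. Hence

$$|P-J|\le\sum_i(\pi_i-\tilde Q_i)_+\le1-\tilde Q+\frac1{2n}.$$

Finally, $1-\tilde Q=\mathbb E\prod_{j\in B}(1-n\pi_j)$. For independent assignment this is $\prod_j(1-pn\pi_j)$. For equal-sized bins, Maclaurin's inequality applied to all $D$ numbers $1-n\pi_j$ bounds it by $(1-n/D)^{D/K}$. Both quantities are at most $e^{-n/K}$. $\square$

### A.6 Proof of Theorem 5

The upper bound is Theorem 2. For any scheme and the two-level pair $(m,y,z)$, we have $P_0\le\Pr(S_B\ne0)=1-q^m$. By (1),

$$J-P\ge q^m-\frac y{m+y}-q^{m+z}.$$

Let $y\to0$ and $z\to\infty$. $\square$

### A.7 Proof of Theorem 6

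We need a form of Mikusiński's classical theorem on bounded moments, and include its standard proof.

**Lemma 3.** *Let $\mu$ be a finite signed measure on $[0,\infty)$, and let $\theta,t_0>0$. If $\int e^{-m\theta t}d\mu(t)=O(me^{-m\theta t_0})$ over the positive integers $m$, then $\mu$ vanishes on $[0,t_0)$.*

*Proof.* Rescale so that $\theta=1$. Take $0<x<x'<t_0$, where $x$ is not an atom of $|\mu|$. The integrals in the hypothesis are at most $Ce^{-mx'}$ in absolute value. Expanding the outer exponential gives, for integers $N\geq1$,

$$\Big|\int\big(1-\exp(-e^{N(x-t)})\big)d\mu(t)\Big|\le C\sum_{j\ge1}\frac{e^{-jN(x'-x)}}{j!}.$$

As $N\to\infty$, the right side tends to zero and the left side to $|\mu([0,x))|$. Such $x$ are dense in $(0,t_0)$. $\square$

Write $S\sim T$ if both vectors are nonzero and $h(S)=h(T)$, and let $[S\sim T]$ be the indicator of this event. Let $e_i$ be the $i$th unit vector. There are only countably many vectors, so almost sure statements hold for all of them simultaneously.

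**Step 1: Approximate identities must be exact.** Consider the expressions

$$\begin{aligned}
\Phi_1&=[S\sim T], &&S\wedge T=0,\ \ U=S\vee T,\\
\Phi_2&=[U\sim U]+[S\sim T]-[S\sim U]-[T\sim U], &&U=S\vee T,\\
\Phi_3&=[S\sim U]+[T\sim U]-[S+T\sim U], &&S\wedge T=0,\ \ S,T\le U.
\end{aligned}$$

We claim that all three vanish almost surely. This is immediate if $S$ or $T$ is zero, so assume that neither is. In each expression, every pair has coordinatewise maximum $U$, and replacing every indicator by the corresponding $J$ gives zero.

Suppose that one of the expressions, $\Phi$, is known to be almost surely nonnegative on all triples satisfying its conditions. Fix such a triple, and let $f$ and $n$ be the support size and effective size of $U$. Choose a coordinate where $U$ is largest, and replace it by $m$ identical copies in all three vectors. The conditions are preserved by this operation and by restriction to $B$. The effective size becomes $n+m-1$.

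The expectation of $\Phi$ on the enlarged triple restricted to $B$ is a signed sum of values of $P_0$. By hypothesis it is $o(mq^m)$. On the other hand, with probability $mq^{m-1}p^f$ the bin contains exactly one copy and all the other $f-1$ coordinates. The restricted triple is then a relabeling of the original. Nonnegativity and symmetry give

$$mq^{m-1}p^f\,\mathbb E\Phi(S,T,U)=o(mq^m).$$

Letting $m\to\infty$ shows that $\Phi(S,T,U)=0$ almost surely.

Clearly $\Phi_1\ge0$, and $\Phi_2\ge0$ by transitivity. Both therefore vanish. The identity $\Phi_2=0$ implies that a nonzero $S\vee T$ collides with $S$ or with $T$. This gives $\Phi_3\ge0$, so $\Phi_3$ vanishes as well. In particular, for nonzero vectors,

$$[S\sim T]=[S\sim S\vee T]+[T\sim S\vee T]-1, \tag{5}$$

$$[S\sim U]=\sum_i[S_ie_i\sim U]\qquad(S\le U). \tag{6}$$

**Step 2: The sampler computes a minimum.** This step parallels the characterization of exact samplers for unweighted sets in [2].

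Taking $S=U$ in (6) shows that exactly one $i$ satisfies $U_ie_i\sim U$. Call it the *winner* of $U$. By (6), every restriction of $U$ to a set of coordinates containing the winner collides with $U$, and so has the same winner. Since $\Phi_1=0$, for $s\in\mathcal W$ with $s\le U_i$ we also have

$$se_i\sim U\iff i\text{ is the winner of }U\ \text{ and }\ se_i\sim U_ie_i. \tag{7}$$

Now fix the pair in the theorem, with $U=S\vee T$. Give every $j\in\mathbb N$ a weight $w_j$ among the nonzero entries of $U$. Do this so that $w_j=U_j$ on the support of $U$ and each class $\mathcal C_w=\{j:w_j=w\}$ is infinite.

Write $i\prec j$ if $i$ is the winner of $w_ie_i+w_je_j$. The winner of a triple precedes its other two members, so there are no 3-cycles and $\prec$ is a linear order. The winner of any finite set of these weighted coordinates is its first element.

For fixed $i$ and $w$, the indicators of $j\prec i$, for $j\in\mathcal C_w\setminus\{i\}$, are exchangeable. By de Finetti's theorem, their averages converge almost surely to a limit $F_w(i)$. Put

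$$Y_w(i)=-\log\big(1-pF_w(i)\big)\in[0,L],\qquad\tau(i)=Y_{w_i}(i)/w_i.$$

Each function $Y_w$ is nondecreasing along $\prec$.

Let $u=w_i$, take $s\in\mathcal W$ with $s\le u$, and put $G=\{se_i\sim ue_i\}$. For a finite set $A\not\ni i$, let $X^A=ue_i+\sum_{j\in A}w_je_j$. We claim that

$$\Pr(se_i\sim X^A)=\mathbb E\Big[1_G\prod_{j\in A}\big(1-F_{w_j}(i)\big)\Big]. \tag{8}$$

By (7), the left side is the probability that $G$ holds and $i$ precedes all of $A$. By symmetry, it depends only on how many members of each class lie in $A$. Average over all such sets drawn from the first $N$ members of each class, excluding $i$. As $N\to\infty$, the fraction of these sets that lie entirely after $i$ tends to the product in (8). Dominated convergence proves the claim.

Averaging (8) over the bin gives the first formula below, and the second is a direct calculation:

$$P_0(se_i,X^A)=p\,\mathbb E\Big[1_G\,e^{-\sum_{j\in A}Y_{w_j}(i)}\Big],\qquad J(se_i,X^A)=\int_0^\infty se^{-ut}e^{-t\sum_{j\in A}w_j}dt. \tag{9}$$

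**Step 3: The law of $\tau(i)$.** Let $A$ consist of $m$ coordinates of weight $u$. The effective size is $m+1$, so the two quantities in (9) differ by $O(me^{-mL})$. Lemma 3, with $\theta=u$ and $t_0=L/u$, yields

$$\Pr\big(G,\ \tau(i)\in dt\big)=\frac sp\,e^{-ut}dt\qquad\text{on }[0,L/u). \tag{10}$$

For $s=u$, the event $G$ is certain and the right side has total mass one. Thus $0<\tau(i)<L/u$ almost surely, and (10) describes the whole law of $\tau(i)$ on $G$.

**Step 4: All classes use the same clock.** We show that, almost surely,

$$Y_w(i)=\min\{w\tau(i),L\}\quad\text{for all }i\text{ and }w. \tag{11}$$

For $w=u$ this holds by definition. Suppose that $w>u$, and put

$$\tau=\tau(i),\qquad\tau'=\frac{Y_w(i)}w,\qquad\tau''=\frac{u\tau+w\tau'}{u+w}.$$

Apply (9) with $s=u$ to two choices of $A$.

- Take $m$ coordinates of weight $w$. Then $P_0=p\,\mathbb Ee^{-mw\tau'}$, and the effective size is $m+u/w$.
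- Take $m$ coordinates of weight $w$ and $m$ of weight $u$. Then $P_0=p\,\mathbb Ee^{-m(u+w)\tau''}$, and the effective size is $(m(u+w)+u)/w$.

In both cases Lemma 3 applies with $t_0=L/w$, using $\theta=w$ and $\theta=u+w$ respectively. Together with (10), it shows that $\tau$, $\tau'$ and $\tau''$ all have density $ue^{-ut}/p$ on $[0,L/w)$.

For the convex function $\psi(t)=\big((L/w-t)_+\big)^2$, it follows that

$$\mathbb E\psi(\tau'')=\frac{u\,\mathbb E\psi(\tau)+w\,\mathbb E\psi(\tau')}{u+w}.$$

The pointwise convexity inequality must therefore be an equality almost surely. As $\psi$ is strictly convex below $L/w$, either $\tau=\tau'$ or both are at least $L/w$. Since $\tau'\le L/w$, this proves (11) for $w>u$.

Now suppose that $w<u$. For $j\in\mathcal C_w$, the case just proved gives $Y_u(j)=\min\{u\tau(j),L\}$, while $Y_u(i)=u\tau(i)<L$. Monotonicity of $Y_u$, and then of $Y_w$, gives

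$$\tau(j)<\tau(i)\ \Rightarrow\ j\prec i\ \Rightarrow\ w\tau(j)\le Y_w(i),$$

$$\tau(j)>\tau(i)\ \Rightarrow\ i\prec j\ \Rightarrow\ w\tau(j)\ge Y_w(i).$$

By symmetry, $\prec$ is uniformly random on every finite subset of $\mathcal C_w$. On $\mathcal C_w$ it therefore has the law of the order induced by i.i.d. uniform variables. Hence the $F_w(j)$, for $j\in\mathcal C_w$, are i.i.d. uniform, and the $\tau(j)$ are almost surely dense in $[0,L/w]$. The two implications force $Y_w(i)=w\tau(i)$, which completes the proof of (11).

**Step 5: The collision probabilities.** Equation (11) says that $F_w(i)=H(w\tau(i))$. Substituting this and (10) into (8) gives $\Pr(se_i\sim U)=sI_i$. By (6),

$$\Pr(S\sim U)=\sum_iS_iI_i,\qquad\Pr(T\sim U)=\sum_iT_iI_i,\qquad1=\sum_iU_iI_i.$$

Since $S_i+T_i-U_i=\min(S_i,T_i)$, equation (5) gives (2).

Finally, by Lemma 2, TCWS applied to $U$ selects $i$ with probability $U_iI_i$. By Lemma 1, its collision probability is $\sum_i\rho_iU_iI_i$, which is also (2). $\square$

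### A.8 Proof of Corollary 1

Suppose that, for arbitrarily large $D$, some scheme has $|P-J|\le\gamma q^n$ on all pairs in $\{0,1,2\}^D$ with $n\ge n_0$. By (1), those pairs satisfy

$$J-\gamma q^n-q^f\le P_0\le J+\gamma q^n. \tag{12}$$

We first construct a symmetric sampler satisfying (12). Given $B$ and the scheme's sampler $h$, list the elements of $B$ in uniformly random order as $j_1,j_2,\dots$. For $S$ supported on $\{1,\dots,|B|\}$, put $h_D(S)=h(\sum_aS_ae_{j_a})$. Give all other finitely supported vectors distinct new values.

The collision indicators of $h_D$ form a random element of a countable product of two-point spaces. By compactness, their laws converge along a subsequence. The limit is a random equivalence relation, and hence defines a sampler $h_\infty$, which we take independent of the bin. It is symmetric, because $|B|\to\infty$ in probability.

Fix a pair supported on $\{1,\dots,f\}$ with $n\ge n_0$. Place it on $f$ uniformly random distinct coordinates among the $D$ available. Writing $(x)_k$ for the falling factorial, the average of $P_0$ over placements is

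$$\sum_{A\subseteq\{1,\dots,f\}}\mathbb E\left[\frac{(|B|)_{|A|}\,(D-|B|)_{f-|A|}}{(D)_f}\;[S_A\sim T_A\text{ under }h_D]\right]+o(1).$$

The fraction lies in $[0,1]$ and converges in probability to $p^{|A|}q^{f-|A|}$. The average therefore converges, along the subsequence, to $P_0(S,T)$ for $h_\infty$. The bounds in (12) do not depend on the placement, so $h_\infty$ satisfies them.

In particular, $h_\infty$ has $|P_0-J|\le2q^n$ for $n\ge n_0$. By Theorem 6 with $\mathcal W=\{1,2\}$, it has the collision probabilities of TCWS.

Now let $S$ consist of $m$ twos, and let $T$ equal $S$ together with $z$ further ones. Then $n=m+z/2$ and $f=n+z/2$. Choose $z$, and then $m\ge n_0$, so large that $J>\gamma+q^{z/2}$. Only coordinates of maximal weight have $\rho_i>0$, so (3) and (4) give $P_0=J-Jq^n$. But (12) gives

$$P_0\ge J-(\gamma+q^{z/2})q^n>J-Jq^n,$$

a contradiction. $\square$
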